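# The Diameter Dimension: Minimax Regret When Policies Are Easy to Compare

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy learner only has to compare policies. One therefore expects its regret to be governed by $V_*$, the largest second moment of the score difference between two candidates. Zhou, Athey and Wager state a regret bound of order $\kappa(\Pi)\sqrt{V_*/n}$, where $\kappa(\Pi)$ is the Hamming entropy integral of the policy class. We ask which property of the class should multiply $\sqrt{V_*/n}$. It is not $\kappa(\Pi)$: there is a two-action class with finite entropy integral for which no learner achieves any fixed multiple of $\sqrt{V_*/n}$ uniformly. We introduce a combinatorial parameter $D_t(\Pi)$, the diameter dimension. For every multi-action class, every overlap level $\eta$ and every bound $V$ on $V_*$, we show that the large-sample minimax regret is $\sqrt{V D_{2/(\eta V)}(\Pi)/n}$ up to universal constants. Cross-fitted doubly robust learning attains this rate. A linear program decides whether the dimension stays bounded as $V\to0$, and otherwise it grows logarithmically. For decision trees we determine it up to universal constants.

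## 1. Introduction

In many applications of offline policy learning, the difference between the values of two candidate policies is much less noisy than the range of the rewards suggests. Examples include:

- *Site selection.* A program can run at only a few of many sites, so any two feasible plans treat most people alike.
- *Revising an existing rule.* Every candidate departs from current practice on a small group, although the group varies from one candidate to another.
- *Rare outcomes.* Most rewards are zero under every action, as with purchases after an advertisement.

Zhou, Athey and Wager (2018), hereafter ZAW, capture this with the quantity

$$V_*=\sup_{\pi,\pi'\in\Pi}\mathbf E\big[(\Gamma(\pi(X))-\Gamma(\pi'(X)))^2\big],$$

where $\Gamma$ is the doubly robust score. The supremum is outside the expectation, so $V_*$ is small in all three examples. Their regret bound is a product of two factors: $\sqrt{V_*/n}$, and a number $\kappa(\Pi)$ that depends only on the class. This raises the question we study. *For a given policy class, what is the best regret that a bound on $V_*$ can guarantee?*

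### 1.1. Our Contributions

The answer is combinatorial. Ask a policy yes/no questions of the form "is your action at $x$ in the set $B$?" Let $D_t(\Pi)$ be the largest $k$ for which some list of at most $tk$ questions receives at least $2^k$ different answer vectors, although no two policies in $\Pi$ disagree on more than $k$ of the questions.

First, we show that with bounded rewards, propensities at least $\eta$ and $V_*\le V$, the minimax regret for large $n$ has order

$$\sqrt{\frac{V\,D_t(\Pi)}{n}},\qquad t=\frac{2}{\eta V}$$

(Theorem 4). Both bounds hold for each individual class, and the constants do not depend on the class, the number of actions, $\eta$ or $V$. The main step is geometric: $D_t$ determines how large the Gaussian width of a reweighted class can be relative to its diameter (Theorem 1).

Second, we correct the analysis of ZAW. They bound covering numbers for an *inner product distance* by covering numbers for the Hamming distance. We show that the two squared entropy integrals have orders $D_\infty$ and $D_1$ respectively, and that the first can be infinite when the second is bounded. Their covering lemma and uniform concentration bound are false in general (Proposition 1). Their algorithm is nevertheless minimax optimal, at the rate above.

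Third, we decide when a bound $C_\Pi\sqrt{V/n}$ holds for all $V$. For a class with $\kappa(\Pi)<\infty$, this happens exactly when mixtures of policies in $\Pi$ can give overlap on the actions that $\Pi$ uses (Theorem 5). For depth-$L$ trees with $p$ features and $d$ actions, $D_t\asymp2^L\log(pd)$ for every $t$ (Theorem 6). So the tree bound of ZAW holds, and one of its terms can be removed.

### 1.2. Related Work

For two actions, Kitagawa and Tetenov (2018) obtain rate-optimal regret in terms of the VC dimension and the range of the score. Athey and Wager (2021) replace the range by the second moment of the treatment-effect score, which does not shrink when the candidates mostly agree. For several actions, Zhan et al. (2021) prove an upper bound in terms of $\kappa(\Pi)$ and a lower bound in terms of the Natarajan dimension. Jin et al. (2022) use the Natarajan dimension under weaker overlap. These upper and lower bounds differ by logarithmic factors, and they do not address a constraint on $V_*$.

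Variance-sensitive maximal inequalities for VC classes contain a logarithm of the ratio of envelope to variance; see Giné and Koltchinskii (2006). Massart and Nédélec (2006) use classes of sparse sets to show that a logarithm of this kind is necessary in classification, and our counterexample uses the simplest such class. Zhivotovskiy and Hanneke (2016) obtain class-specific rates from fixed points of local packing numbers, which are the closest relatives of $D_t$ that we know. Shallow packing bounds (Ezra 2014; Kupavskii and Zhivotovskiy 2017) are also related. These local quantities count the policies in a small ball and ignore the rest, whereas $V_*$ constrains the *whole* class. As a result, $D_\infty$ can fall from infinity to a constant when one policy is added.

Three ideas are borrowed. Reducing multiclass predictors to binary questions is the approach of Ben-David et al. (1995), and $D_1$ is a variant of their $\Psi$-dimensions. Bounding the size of a set family by its maximum random weight is due to Barvinok and Samorodnitsky (2007). Counting a packing through its traces on a random sample is classical; see Haussler (1995). To our knowledge, $D_t$ for $t>1$ and the characterizations based on it are new. Statement numbers for ZAW refer to their arXiv version.

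## 2. Problem Setup

A policy is a map $\pi:\mathcal X\to[d]$. The class $\Pi$ contains at least two policies, and we assume that suprema over it are measurable. We observe $n$ iid triples $(X_i,A_i,Y_i)$ with $Y_i=Y_i(A_i)$. Write $e_a(x)=\mathbf P[A=a\mid X=x]$ and $\mu_a(x)=\mathbf E[Y(a)\mid X=x]$.

**Assumption 1.** The potential outcomes are independent of $A$ given $X$. For all $a$ and $x$, $|Y(a)|\le1$ and $e_a(x)\ge\eta$, where $0<\eta\le1/d$.

The value of a policy is $Q(\pi)=\mathbf E[Y(\pi(X))]$, and its regret is $R(\pi)=\sup_{\pi'\in\Pi}Q(\pi')-Q(\pi)$. The oracle score is

$$\Gamma(a)=\mu_a(X)+\frac{\mathbf 1\{A=a\}}{e_a(X)}\,(Y-\mu_a(X)).$$

The oracle policy $\tilde\pi$ maximizes $\tilde Q(\pi)=\frac1n\sum_i\Gamma_i(\pi(X_i))$. The CAIPWL algorithm of ZAW maximizes the analogous average $\hat Q$, computed with cross-fitted estimates $\hat\mu,\hat e$.

We have $|\Gamma(a)|\le3/\eta$. Let $\sigma_a^2=\operatorname{Var}(Y(a)\mid X)$. Since $\eta\le1/2$, for $a\ne b$,

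$$\mathbf E[(\Gamma(a)-\Gamma(b))^2\mid X]=(\mu_a-\mu_b)^2+\frac{\sigma_a^2}{e_a}+\frac{\sigma_b^2}{e_b}\le\frac{\mathbf E[Y(a)^2+Y(b)^2\mid X]}{\eta}\le\frac2\eta.\tag{1}$$

So it suffices to consider bounds $V_*\le V$ with $0<V\le2/\eta$.

**Definition 1.** Given points $x_1,\dots,x_m$, with repetitions allowed, and vectors $\gamma_1,\dots,\gamma_m\in\mathbb R^d$, ZAW define

$$H(\pi,\pi')=\frac1m\sum_i\mathbf 1\{\pi(x_i)\ne\pi'(x_i)\},\qquad I(\pi,\pi')^2=\frac1S\sum_i\big(\gamma_i(\pi(x_i))-\gamma_i(\pi'(x_i))\big)^2.$$

Here $S$ is the supremum of the last sum over $\pi,\pi'\in\Pi$, and $0/0=0$. Let $N_H(\epsilon)$ and $N_I(\epsilon)$ be the suprema of the corresponding covering numbers over all such data. Put

$$\kappa(\Pi)=\int_0^1\sqrt{\log N_H(\epsilon^2)}\,d\epsilon,\qquad\kappa_I(\Pi)=\int_0^1\sqrt{\log N_I(\epsilon)}\,d\epsilon .$$

Throughout, $c$ and $C$ are positive universal constants, and $\asymp$ means equality up to such constants. The variables $g_i$ are independent standard Gaussians, and the $\varepsilon_i$ are independent random signs.

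We use the textbook forms of symmetrization, the finite-class maximal inequality, Sauer's lemma, Dudley's bound, the Sudakov–Fernique comparison and Fano's inequality. An expected supremum with random signs is at most $\sqrt2$ times the one with Gaussians. We also use four published results.

- **(F1)** A set family of VC dimension $v\ge1$ has, under any probability measure, an $\epsilon$-cover in symmetric difference of logarithmic size at most $Cv\log(\mathrm e/\epsilon)$, for $0<\epsilon\le 1$ (Haussler 1995).
- **(F2)** There is a universal integer $C_0$ such that, with probability at least $1/2$, a sample of $C_0v$ iid points meets every member of such a family that has measure at least $1/4$ (Haussler and Welzl 1987).
- **(F3)** Let $T$ be finite. Let $(U_u)_{u\in T}$ be a sum of independent centered processes, each with all increments bounded by $b$. Let $G$ be the centered Gaussian process with the same covariance. Then $\mathbf E\max_{u,u'}|U_u-U_{u'}|\le C(\mathbf E\max_uG_u+b\log|T|)$. This combines Bernstein's inequality with Theorems 2.2.23 and 2.4.1 of Talagrand (2014).
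- **(F4)** Let $Z=\sup_f|\frac1n\sum_if(O_i)-\mathbf Ef|$ for iid $O_i$, where $|f|\le b$ and $\mathbf Ef^2\le V$. With probability at least $1-\delta$, $Z\le2\mathbf EZ+C\sqrt{V\log(1/\delta)/n}+Cb\log(1/\delta)/n$ (Bousquet 2002).

## 3. The Diameter Dimension

We first show why a new complexity measure is needed.

**Proposition 1.** For every $N\ge2$ there is a two-action class with $\kappa(\Pi)<2$, $N_H(1/4)\le9$ and $N_I(1/2)=N$. There is also a fixed law with $\eta=1/2$ under which, as $n\to\infty$,

$$\sqrt{\frac n{V_*}}\ \sup_{\pi,\pi'}\big|(\tilde Q-Q)(\pi)-(\tilde Q-Q)(\pi')\big|\ \Longrightarrow\ \frac{\max_{j\le N}g_j-\min_{j\le N}g_j}{\sqrt2}.$$

*Proof.* Let $\mathcal X=[N]$, and let $\pi_j$ choose action 2 at $j$ and action 1 elsewhere. Given a list of points, all $\pi_j$ for which $j$ has frequency at most $\epsilon/2$ lie within Hamming distance $\epsilon$ of each other. Hence $N_H(\epsilon)\le1+2/\epsilon$, and $\kappa(\Pi)^2\le\int_0^1\log(3/\epsilon^2)\,d\epsilon<4$. With $x_i=i$ and $\gamma_i=(0,1)$, all distinct policies are at inner product distance 1.

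Now let $X$ be uniform, $A$ a fair coin, $Y(1)=0$ and $Y(2)$ a random sign, all independent. Then $Q\equiv0$ and $V_*=4/N$. The variables $\sqrt n\,\tilde Q(\pi_j)$ are uncorrelated with variance $2/N$, and the central limit theorem applies. ∎

**Remark 1.** For large $N$, the limit concentrates near $2\sqrt{\log N}$. This contradicts Lemma 1(2) and Lemma 2 of ZAW and, by symmetrization, their Theorem 1. The proof of their Lemma 1 repeats the sample points with multiplicities that depend on the pair of policies being compared. A single Hamming cover need not work for all these multiplicities. Their regret theorems concern a fixed law with an unspecified remainder. Theorem 3 below rules out the version that is uniform over laws, for every learner.

**Definition 2.** A *question* is a pair $z=(x,B)$ with $x\in\mathcal X$ and $B\subseteq[d]$. The answer of $\pi$ is $\mathbf 1\{\pi(x)\in B\}$. For $1\le t<\infty$, the *diameter dimension* $D_t=D_t(\Pi)$ is the largest integer $k$ for which some list of questions, with repetitions allowed, has these properties:

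1. It has at most $tk$ entries.
2. Any two policies in $\Pi$ answer at most $k$ entries differently.
3. The policies in $\Pi$ give at least $2^k$ distinct answer vectors.

We set $D_\infty=\sup_tD_t$.

The dimension is nondecreasing in $t$, and $D_1\ge1$ is the VC dimension of the answer functions. We assume $D_1<\infty$ from now on. The proof of Corollary 1 shows that this is equivalent to $\kappa(\Pi)<\infty$. For $k\ge D_1$ as in the definition, Sauer's lemma gives $2^k\le(\mathrm etk/D_1)^{D_1}$. Therefore

$$D_t\le CD_1\log(\mathrm et).\tag{2}$$

## 4. Oracle Regret Bound

### 4.1. Bounding the Gaussian Width

Fix $t<\infty$ and a reference policy $\pi_0\in\Pi$. Let $F_\pi$ be the set of questions that $\pi$ and $\pi_0$ answer differently, and let $h_\pi$ be its indicator. The family $\{F_\pi\}$ has VC dimension $D_1$.

**Definition 3.** For a finitely supported measure $\nu=\sum_i\nu_i\delta_{z_i}$ on questions, with total mass $|\nu|$, put

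$$\rho_\nu(\pi,\pi')=\nu(F_\pi\triangle F_{\pi'}),\qquad\|\nu\|_t=\max\Big\{\sup_{\pi,\pi'}\rho_\nu(\pi,\pi'),\ \frac{|\nu|}t\Big\},$$

$$w(\nu)=\mathbf E\max_\pi\sum_i\sqrt{\nu_i}\,g_ih_\pi(z_i),\qquad W_t=\sup\{w(\nu):\|\nu\|_t\le1\}.$$

Let $N_\nu(\epsilon)$ be the $\epsilon$-covering number of $\Pi$ under $\rho_\nu$.

Merging repeated questions does not change $w(\nu)$. The functional $\|\cdot\|_t$ is monotone, subadditive, homogeneous and at most the total mass. Also,

$$\max_\pi\nu(F_\pi)\le\|\nu\|_t\le2\max_\pi\nu(F_\pi)+|\nu|/t,\qquad w(\nu)\le W_t\sqrt{\|\nu\|_t}.\tag{3}$$

By (F1) and Dudley's bound, $W_t\le C\sqrt{tD_1}<\infty$.

**Theorem 1.** For every class $\Pi$ and every $1\le t<\infty$:

(a) $W_t^2\asymp D_t$.

(b) If $\|\nu\|_t\le1$, then $\log N_\nu(\epsilon)\le CD_t\log^2(\mathrm e/\epsilon)$ for $0<\epsilon\le1$.

(c) There are a measure $\nu$ with $\|\nu\|_t\le1$ and policies $\pi_1,\dots,\pi_M\in\Pi$ such that $\log M\ge c_0D_t$ and $\rho_\nu(\pi_j,\pi_l)\ge c_0$ for $j\ne l$. Here $c_0>0$ is universal.

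*Proof.* Write $D=D_t$ and $W=W_t$. The difficulty in the upper bound is that a random sample of questions must keep the diameter of the entire class small. We control that diameter by $W$ itself, with a coefficient small enough to be absorbed at the end.

*Step 1: Random weights turn many answer vectors into width.* Let $\zeta_i$ be independent with density $\frac12\mathrm e^{-|x|}$. We claim that every nonempty $T\subseteq\{0,1\}^m$ satisfies

$$\log|T|\le\mathbf E\max_{u\in T}\sum_i2\zeta_iu_i.\tag{4}$$

Use induction on $m$. Split $T$ by its last coordinate into parts of sizes $a$ and $b$. If one part is empty, use $\mathbf E\zeta_m=0$. Otherwise, Jensen's inequality and the induction hypothesis bound the right side below by $\mathbf E\max\{\log a,\log b+2\zeta_m\}$. This expression is symmetric in $a$ and $b$, because $\zeta_m$ is symmetric. For $a\ge b$ it equals $\log a+\sqrt{b/a}\ge\log(a+b)$. This proves (4).

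Take a list $z_1,\dots,z_m$ that witnesses $D$, and put $\Lambda=\mathbf E\max_\pi\sum_i\zeta_ih_\pi(z_i)$. By (4), $D\le3\Lambda$.

Let $\mathcal E_i,\mathcal E_i'$ be independent standard exponentials. Both $\mathcal E_i-\mathcal E_i'$ and $\sqrt{2\mathcal E_i}\,g_i$ have the law of $\zeta_i$. Consider the random measure $\nu=\sum_i\mathcal E_i\delta_{z_i}$. Since $\sum_ih_\pi(z_i)\le D$, the first representation and Jensen's inequality give $\mathbf E\max_\pi\nu(F_\pi)\le D+\Lambda$. Since $m\le tD$, (3) gives $\mathbf E\|\nu\|_t\le3D+2\Lambda\le11\Lambda$. The second representation now gives

$$\Lambda=\sqrt2\,\mathbf Ew(\nu)\le W\sqrt{22\Lambda}.$$

Hence $D\le66W^2$.

*Step 2: A sparse sample has small diameter.* Fix $\nu\neq0$ with $\|\nu\|_t\le1$. For $m>0$, let $\xi_m$ be a Poisson process with intensity $m\nu$. Put

$$\phi(m)=\mathbf E\max_\pi\xi_m(F_\pi),\qquad\psi(m)=\mathbf E\|\xi_m\|_t.$$

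By (3), $\phi(m)\le\psi(m)\le2\phi(m)+m$. By subadditivity, $\psi(2m)\le2\psi(m)$.

The difference of two independent copies of $\xi_m$ is distributed as $\xi_{2m}$ with random signs on its points. Since $\mathbf E\xi_m(F_\pi)\le m$, symmetrization gives

$$\phi(m)\le m+\sqrt2\,\mathbf Ew(\xi_{2m})\le m+2W\sqrt{\psi(m)}.$$

Thus $\psi(m)\le3m+4W\sqrt{\psi(m)}$, which implies

$$\psi(m)\le6m+16W^2.\tag{5}$$

We now reduce the coefficient of $W^2$. Let $u\ge1$ and $\theta=\mathbf P[g_1>u]$. Generate $\xi_m$ from $\xi_{m/\theta}$ by keeping the $i$-th point when $b_i=\mathbf 1\{g_i>u\}$ equals 1. We have $\mathbf E[g_i\mid b_i]=\lambda(b_i-\theta)$, where $\lambda=\mathbf E[g_1\mid g_1>u]/(1-\theta)\ge u$. Writing $b_i=\theta+(b_i-\theta)$ and applying Jensen's inequality gives

$$\phi(m)\le\theta\,\phi(m/\theta)+\frac{\mathbf Ew(\xi_{m/\theta})}u\le\theta\,\psi(m/\theta)+\frac{W^2+\psi(m/\theta)}{2u}.$$

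Together with (5), this gives $\psi(m)\le(32\theta+17/u)W^2+(13+6/(\theta u))m$. Take $u$ large. For every $\alpha>0$ we obtain a constant $C_\alpha$, depending only on $\alpha$, such that

$$\psi(m)\le\alpha W^2+C_\alpha m.\tag{6}$$

*Step 3: Counting a local packing.* Let $0<\epsilon\le1/2$. Let $\mathcal P\subseteq\Pi$ lie within $\rho_\nu$-distance $2\epsilon$ of some $\bar\pi\in\Pi$ and have pairwise distances greater than $\epsilon$. Put $E_\pi=F_\pi\triangle F_{\bar\pi}$. After discarding at most one policy, we have $\epsilon/2<\nu(E_\pi)\le2\epsilon$ on $\mathcal P$.

Let $k=C_0D_1$ and $\xi=\xi_k$. Call $\pi\in\mathcal P$ *marked* if:

1. Exactly $k$ points of $\xi$ fall in $E_\pi$.
2. These points meet every set $E_\pi\setminus E_{\pi'}$, $\pi'\in\mathcal P$, whose $\nu$-measure exceeds $\epsilon/2$.
3. The restriction of $\xi$ to the complement of $E_\pi$ has $\|\cdot\|_t\le2\psi(k)$.

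The first event has probability $\mathrm e^{-k\nu(E_\pi)}(k\nu(E_\pi))^k/k!\ge(\epsilon/2\mathrm e)^k$. Given it, the $k$ points are iid from $\nu(\cdot\mid E_\pi)$. So (F2), applied to the complements of the sets $E_{\pi'}$, shows that the second event has conditional probability at least $1/2$. The third event is independent of the first two, and has probability at least $1/2$ by Markov's inequality. Each policy is therefore marked with probability at least $\frac14(\epsilon/2\mathrm e)^k$.

Two marked policies give different answer vectors on $\xi$, because one of $E_\pi\setminus E_{\pi'}$ and $E_{\pi'}\setminus E_\pi$ has measure greater than $\epsilon/2$. If any policy is marked, then $\|\xi\|_t\le k+2\psi(k)$.

Suppose that $\xi$ receives $J$ distinct answer vectors. Then either $\lfloor\log_2J\rfloor<\|\xi\|_t$, or $\xi$ witnesses $D\ge\lfloor\log_2J\rfloor$. Hence there are never more than $2^{D+1+k+2\psi(k)}$ marked policies. Taking expectations and restoring the discarded policy,

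$$|\mathcal P|\le1+4\,(2\mathrm e/\epsilon)^k\,2^{D+1+k+2\psi(k)}.$$

Since $k\le C_0D$, this says $\log|\mathcal P|\le C(D+\psi(k))\log(\mathrm e/\epsilon)$.

A maximal packing is a cover. Starting with one ball of radius 1 and halving the radius repeatedly, we obtain

$$\log N_\nu(\epsilon)\le C(D+\psi(k))\log^2(\mathrm e/\epsilon).\tag{7}$$

*Step 4: Absorbing the width.* The Gaussian process in $w(\nu)$ has canonical metric $\sqrt{\rho_\nu}$. Dudley's bound, (6) and (7) give

$$w(\nu)^2\le C_1\big(D+\alpha W^2+C_\alpha C_0D\big),$$

where $C_1$ is universal and does not depend on $\alpha$. Choose $\alpha=1/(2C_1)$ and take the supremum over $\nu$. Since $W$ is finite, $W^2\le CD$. This proves (a). It also gives $\psi(k)\le CD$, so (7) proves (b).

For (c), Step 1 provides $\nu$ with $\|\nu\|_t\le1$ and $w(\nu)\ge\sqrt D/9$. By Dudley's bound and (b), for every $r_0\in(0,1)$,

$$\frac{\sqrt D}9\le C\sqrt D\int_0^{r_0}\log(\mathrm e/r^2)\,dr+C\sqrt{\log N_\nu(r_0^2)}.$$

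A small universal $r_0$ gives $\log N_\nu(r_0^2)\ge cD$. Take a maximal $r_0^2$-packing. ∎

### 4.2. From Questions to Scores

**Definition 4.** A *weight table* $s$ consists of points $x_1,\dots,x_m$ and numbers $s_i(a)\ge0$ with $s_i(\pi_0(x_i))=0$. Put

$$r(s)=\max_{\pi\in\Pi}\sum_is_i(\pi(x_i)),\qquad|s|=\sum_i\max_as_i(a),$$

$$\rho_s(\pi,\pi')=\sum_i\big[s_i(\pi(x_i))+s_i(\pi'(x_i))\big]\mathbf 1\{\pi(x_i)\ne\pi'(x_i)\}.$$

The function $\rho_s$ is a weighted symmetric difference of the graphs of two policies. It is a pseudometric on all policies, and it is at most $2r(s)$ on $\Pi$. The next lemma passes between tables and questions with no loss in the number of actions.

**Lemma 1.**

(a) For every table $s$ there is a measure $\nu$ with $\rho_s/2\le\rho_\nu\le\rho_s$ and $|\nu|=2|s|$.

(b) For every measure $\nu$ there is a table $s$ on distinct points with $\rho_s\ge\rho_\nu$, $r(s)=\max_\pi\nu(F_\pi)$ and $|s|\le|\nu|$.

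(c) If a centered Gaussian process satisfies $\mathbf E(G_\pi-G_{\pi'})^2\le2\rho_s(\pi,\pi')$, then $\mathbf E\max_\pi G_\pi\le C\sqrt{D_t\,(r(s)+|s|/t)}$.

*Proof.* (a) For each $i$ with $M_i=\max_as_i(a)>0$, form a random set $B$ that contains each action $a$ independently with probability $q_a=s_i(a)/(2M_i)\le1/2$. Give the law of $(x_i,B)$ total mass $2M_i$, and sum over $i$. Distinct actions $a,b$ are separated by $B$ with probability $q_a(1-q_b)+q_b(1-q_a)$. This lies between $(q_a+q_b)/2$ and $q_a+q_b$.

(b) Let $s_i(a)$ be the $\nu$-mass of the questions at $x_i$ that separate $a$ from $\pi_0(x_i)$. A question that separates two actions separates one of them from $\pi_0(x_i)$, so $\rho_s\ge\rho_\nu$. The other two claims are immediate.

(c) The measure in (a) has $\|\nu\|_t\le2(r(s)+|s|/t)$. Sudakov–Fernique gives $\mathbf E\max_\pi G_\pi\le2w(\nu)$. Apply (3) and Theorem 1(a). ∎

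**Corollary 1.** We have $\kappa(\Pi)^2\asymp D_1$ and $\kappa_I(\Pi)^2\asymp D_\infty$. Moreover, the number of restrictions of $\Pi$ to any $n$ points has logarithm at most $L_n=CD_1\log(\mathrm en)$.

*Proof.* A uniformly chosen point of a list and a uniformly chosen set $B$ separate $\pi$ from $\pi'$ with probability $H(\pi,\pi')/2$. So (F1) gives $\log N_H(\epsilon)\le CD_1\log(\mathrm e/\epsilon)$. This bounds $\kappa(\Pi)$ above, and $\epsilon=1/(2n)$ gives the last claim.

Conversely, consider the points of $k$ shattered questions. On them, $H$ dominates the normalized Hamming distance between answer vectors. A ball of radius $1/4$ contains at most a fraction $\mathrm e^{-k/8}$ of the cube, so $\log N_H(1/4)\ge k/8$.

For the inner product distance, let $s_i(a)=(\gamma_i(a)-\gamma_i(\pi_0(x_i)))^2/S$. Then $r(s)\le1$, and the measure in Lemma 1(a) satisfies $I^2\le2\rho_s\le4\rho_\nu$. For large enough $t$ we have $\|\nu/2\|_t\le1$. Theorem 1(b) therefore gives $\log N_I(\epsilon)\le CD_\infty\log^2(\mathrm e/\epsilon)$.

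Conversely, take the measure in Theorem 1(c), with questions $(x_i,B_i)$, and set $\gamma_i=\sqrt{\nu_i}\,\mathbf 1_{B_i}$. Then $I^2\ge\rho_\nu$, so $\kappa_I(\Pi)^2\ge cD_t$ for every $t$. ∎

### 4.3. Uniform Concentration of Value Differences

Let $Z=\sup_{\pi,\pi'}|(\tilde Q-Q)(\pi)-(\tilde Q-Q)(\pi')|$. Since $\tilde\pi$ maximizes $\tilde Q$, we have $R(\tilde\pi)\le Z$.

**Theorem 2.** Suppose that Assumption 1 holds and $V_*\le V\le2/\eta$. Put $t=2/(\eta V)$. For every $n$,

$$\mathbf EZ\le C\sqrt{\frac{VD_t}n}+C\,\frac{D_1\log(\mathrm en)}{\eta n}.$$

With probability at least $1-\delta$, the same bound holds for $Z$ after adding $\log(1/\delta)$ to both $D_t$ and $D_1\log(\mathrm en)$.

*Proof.* Put $U_\pi=\sum_i\varepsilon_i\big(\Gamma_i(\pi(X_i))-\Gamma_i(\pi_0(X_i))\big)$. Symmetrization gives $\mathbf EZ\le\frac2n\mathbf E\sup|U_\pi-U_{\pi'}|$.

*Step 1: Conditioning on the features.* Given $X_1,\dots,X_n$, define the table

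$$s_i(a)=\mathbf E\big[(\Gamma_i(a)-\Gamma_i(\pi_0(X_i)))^2\mid X_i\big].$$

By (1), $s_i(a)\le2/\eta$, so $|s|/t\le nV$. Let $G$ be Gaussian with the conditional covariance of $U$. It satisfies the hypothesis of Lemma 1(c). It also has at most $\mathrm e^{L_n}$ distinct coordinates, each with variance at most $r(s)$. Combining the two resulting bounds on $\mathbf E\max G$ with (F3) gives

$$\mathbf E\big[\sup|U_\pi-U_{\pi'}|\ \big|\ X_1,\dots,X_n\big]\le C\sqrt{\min\{D_t,L_n\}\,(r(s)+nV)}+CL_n/\eta.$$

*Step 2: Controlling the empirical variance.* For each $\pi$, the variables $s_i(\pi(X_i))$ are iid, lie in $[0,2/\eta]$ and have mean at most $V$. Their squares sum to at most $2r(s)/\eta$. Symmetrization and the finite-class maximal inequality give

$$\mathbf Er(s)\le nV+4\sqrt{L_n\,\mathbf Er(s)/\eta}.$$

Hence $\mathbf Er(s)\le2nV+16L_n/\eta$. Substituting this into Step 1 proves the bound on $\mathbf EZ$. The tail bound follows from (F4). ∎

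## 5. Minimax Regret

### 5.1. Estimated Nuisance Components

Split the sample into $K\ge1$ equal folds. On each fold, use estimates $\hat\mu_a\in[-1,1]$ and $\hat e_a\in[\eta,1]$ that are independent of that fold and satisfy

$$\mathbf E\sum_a(\hat\mu_a(X)-\mu_a(X))^2\le\beta_\mu^2,\qquad\mathbf E\sum_a(\hat e_a(X)-e_a(X))^2\le\beta_e^2.$$

The following is the usual doubly robust argument. We include it because the proof in ZAW relies on their Lemma 2.

**Lemma 2.** A maximizer $\hat\pi$ of $\hat Q$ satisfies

$$\mathbf ER(\hat\pi)\le\mathbf EZ+\frac{C(\beta_\mu+\beta_e)}{\eta^2}\sqrt{\frac{KD_1}n}+\frac{2\beta_\mu\beta_e}\eta.$$

*Proof.* We have $R(\hat\pi)\le Z+\sup|(\hat Q-\tilde Q)(\pi)-(\hat Q-\tilde Q)(\pi')|$. The error in the score is

$$\gamma(a)=(\hat\mu_a-\mu_a)\Big(1-\frac{\mathbf 1\{A=a\}}{\hat e_a}\Big)+\mathbf 1\{A=a\}(Y-\mu_a)\Big(\frac1{\hat e_a}-\frac1{e_a}\Big).$$

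Fix a fold and condition on its estimates. The mean of $\gamma(a)$ given $X$ is $(\hat\mu_a-\mu_a)(\hat e_a-e_a)/\hat e_a$. By Cauchy–Schwarz, the means contribute at most $2\beta_\mu\beta_e/\eta$ in total.

For the centered part, symmetrize and apply Lemma 1(c) with $t=1$ and $s_i(a)=(\gamma_i(a)-\gamma_i(\pi_0(X_i)))^2$. Here $r(s)\le|s|\le4\sum_i\|\gamma_i\|_\infty^2$, and $\mathbf E\|\gamma_i\|_\infty^2\le C\eta^{-4}(\beta_\mu^2+\beta_e^2)$. So each fold contributes at most $C\eta^{-2}(\beta_\mu+\beta_e)\sqrt{D_1/(Kn)}$. Sum over the folds. ∎

### 5.2. A Lower Bound for Every Class

**Theorem 3.** Let $0<V\le2/\eta$, $t=2/(\eta V)$ and $n\ge tD_t/\eta$. There are finitely many laws satisfying Assumption 1 and $V_*\le V$ such that every learner has

$$\mathbf ER(\hat\pi)\ge c\sqrt{VD_t/n}$$

under one of them. The learner may be randomized and may return a policy outside $\Pi$. The laws share their feature distribution and propensities, and they satisfy $\mu_a(x)^2\le tD_t/(\eta n)$.

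*Proof.* Take $\nu$ and $\pi_1,\dots,\pi_M$ from Theorem 1(c), and take the table $s$ from Lemma 1(b). Then $r(s)\le1$, $|s|\le t$, and $c_0\le\rho_s(\pi_j,\pi_l)\le2$ for $j\ne l$. Discard the points where $M_i=\max_as_i(a)$ is zero.

*Step 1: The laws.* Let $\mathbf P[X=x_i]=M_i/|s|$. Give each action other than $\pi_0(x)$ propensity $\eta$, and give $\pi_0(x)$ the remaining probability. Put

$$p_i(a)=\frac{s_i(a)\,|s|}{tM_i}\le1,\qquad\text{so that}\qquad\mathbf P[X=x_i]\,p_i(a)=\frac{s_i(a)}t.$$

Let $\delta^2=c_1tD_t/(\eta n)$, where $c_1=\min\{1/4,c_0/60\}$. Then $\delta\le1/2$. Under the $j$-th law, given $X=x_i$, the reward $Y(a)$ is zero with probability $1-p_i(a)$. Otherwise it is a sign with mean $\delta$ if $a=\pi_j(x_i)$, and with mean $-\delta$ if not.

By (1), $V_*\le\sup_{\pi,\pi'\in\Pi}\rho_s(\pi,\pi')/(\eta t)\le2/(\eta t)=V$. Under the $j$-th law, $\pi_j$ is optimal among all policies, and every policy $\pi$ has

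$$R(\pi)=\delta\,\rho_s(\pi,\pi_j)/t.\tag{8}$$

*Step 2: Testing.* Laws $j$ and $l$ differ only at pairs $(x_i,a)$ where $p_i(a)>0$ and exactly one of $\pi_j,\pi_l$ chooses $a$. All such pairs have propensity $\eta$. The Kullback–Leibler divergence between the two samples is therefore

$$\frac{n\eta\,\rho_s(\pi_j,\pi_l)}t\ \delta\log\frac{1+\delta}{1-\delta}\le\frac{6n\eta\delta^2}t\le\frac{\log M}{10}.$$

So every estimator of $j$ errs with probability at least $1/4$ under some law. This follows from Fano's inequality if $M\ge3$, and from Pinsker's inequality if $M=2$.

Estimate $j$ by the index of the policy nearest to $\hat\pi$ in $\rho_s$. An error implies $\rho_s(\hat\pi,\pi_j)\ge c_0/2$. By (8), the expected regret under some law is at least $c_0\delta/(8t)=c\sqrt{VD_t/n}$. ∎

### 5.3. Main Regret Bound

The quantity $V_*$ is defined using the true nuisance components, so a minimax statement must specify how well they are known. Let $\mathfrak R_n(\Pi,V,\eta)$ be the minimax expected regret when:

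- the law satisfies Assumption 1 and $V_*\le V$;
- the learner receives the sample and fixed functions $\hat\mu,\hat e$ as in Section 5.1, with $\beta_\mu,\beta_e\le n^{-1/3}$.

The worst case is taken over both the law and these functions. Any exponent strictly between $1/4$ and $1/2$ could replace $1/3$.

**Theorem 4.** For every class $\Pi$ with $\kappa(\Pi)<\infty$, every $0<\eta\le1/d$ and every $0<V\le2/\eta$,

$$\boxed{\ \mathfrak R_n(\Pi,V,\eta)\asymp\sqrt{\frac{V\,D_{2/(\eta V)}(\Pi)}n}\ }$$

for all $n\ge n_0$, where $n_0$ is a universal polynomial in $D_1$, $1/\eta$ and $1/V$. The upper bound is attained by maximizing $\hat Q$, which does not require knowledge of $V$.

*Proof.* For the upper bound, combine Theorem 2 with Lemma 2 for $K=1$. The remainder terms have orders $\log(\mathrm en)/n$, $n^{-5/6}$ and $n^{-2/3}$, with coefficients polynomial in $D_1$ and $1/\eta$.

For the lower bound, use the laws of Theorem 3 with $\hat\mu=0$ and $\hat e=e$. These functions are the same for all the laws. They satisfy $\beta_e=0$ and $\beta_\mu^2\le dtD_t/(\eta n)$. By (2) and $d\le1/\eta$, the latter is at most $n^{-2/3}$ once $n\ge n_0$. ∎

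**Remark 2.** There is also a version without nuisance estimates. Suppose that the propensities are known, and define $V_*$ using the score $\mathbf 1\{A=a\}Y/e_a(X)$. This score is unbiased, is bounded by $1/\eta$, and satisfies the inequalities in (1). The proofs of Theorems 2 and 3 apply unchanged. They give the same minimax rate whenever $n/\log^2(\mathrm en)\ge tD_t/\eta$.

### 5.4. Comparisons

At $V=2/\eta$ the variance constraint is vacuous. Theorem 4 and Corollary 1 then give minimax regret $\asymp\kappa(\Pi)/\sqrt{\eta n}$ for every class. The Natarajan lower bound of Zhan et al. (2021) can be smaller by an unbounded factor. For example, the $d$ constant policies have Natarajan dimension 1 and $D_1=\lfloor\log_2d\rfloor$.

The smallest coefficient of $\sqrt{V/n}$ that works for all $V$ has order $\sqrt{D_\infty}\asymp\kappa_I(\Pi)$. Thus the Hamming entropy integral describes the problem under overlap alone, and the inner product entropy integral describes its small-variance limit.

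## 6. Evaluating the Dimension

### 6.1. When Is the Coefficient Finite?

Call a pair $(x,a)$ *available* if $\pi(x)=a$ for some $\pi\in\Pi$. For a finite set $S$ of available pairs, let

$$\tau_S=\min\Big\{\sum_\pi y_\pi:\ y\ge0,\ \sum_{\pi:\,\pi(x)=a}y_\pi\ge1\text{ for all }(x,a)\in S\Big\},\qquad\tau=\sup_S\tau_S.$$

This is a finite linear program, since only the behavior of a policy on $S$ matters. The number $1/\tau_S$ is the best overlap on $S$ that a mixture of policies in $\Pi$ can provide. If $\Pi$ contains the constant policies, then $\tau=d$.

**Theorem 5.** For every $1\le t<\infty$,

$$c\,\big(D_1+\log\min\{t,\tau\}\big)\le D_t\le C\,D_1\log(\mathrm e\min\{t,\tau\}),$$

and $D_t=D_\infty$ for $t\ge\tau$. In particular, $D_\infty<\infty$ if and only if $\tau<\infty$.

*Proof.* Suppose $\tau<\infty$. Take a list that satisfies properties 2 and 3 of Definition 2 for some $k$, and delete the questions on which all policies agree. For each of the $m$ remaining questions, choose an available action whose answer differs from that of $\pi_0$. Some mixture of policies plays each chosen action with probability at least $1/\tau$. A policy drawn from it disagrees with $\pi_0$ on at least $m/\tau$ questions in expectation. So $m\le\tau k$, and $D_\infty=D_\tau$. With (2), this proves the upper bound.

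For the lower bound, put $b=\min\{t,\tau\}$. Since $D_t\ge D_1\ge1$, we may assume $b>4$. Adding a pair to $S$ raises $\tau_S$ by at most 1, so some $S$ has $b-1<\tau_S\le b$. Let $S_\pi$ be the set of pairs in $S$ that $\pi$ uses. Let $y$ be an optimal solution and $\nu$ an optimal dual solution. Then $|\nu|=\tau_S\le t$ and $\nu(S_\pi)\le1$ for all $\pi$. Viewing $(x,a)$ as the question $(x,\{a\})$, we have $\|\nu/2\|_t\le1$.

Draw $\pi'$ from $y/\tau_S$. By complementary slackness, $\nu(S_{\pi'})=1$, and each pair in the support of $\nu$ lies in $S_{\pi'}$ with probability $1/\tau_S$. For any fixed $\pi\in\Pi$, Markov's inequality gives

$$\mathbf P[\rho_\nu(\pi,\pi')\le1/2]\le\mathbf P[\nu(S_\pi\cap S_{\pi'})\ge1/2]\le2/\tau_S.$$

Hence $N_\nu(1/2)\ge\tau_S/2$, and Theorem 1(b) gives $\log b\le CD_t$. ∎

For a fixed class and a fixed $\eta$, there are therefore only two behaviors as $V\to0$. The large-sample minimax regret has order $\sqrt{V/n}$ if $\tau<\infty$, and order $\sqrt{V\log(1/V)/n}$ if $\tau=\infty$. The constants in this statement depend on the class.

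**Example 1 (Site selection).** Let $d=2$, and let $\Pi$ consist of the policies that treat at most $b$ of $N\ge2b$ sites. Then $D_1=b$, and

$$D_t\asymp b\log\big(\mathrm e\min\{t,N/b\}\big).$$

A uniformly chosen set of $b$ sites shows that $\tau\le N/b$, which gives the upper bound. For the lower bound, put $q=\lfloor\min\{t,N/b\}\rfloor$ and ask about $qb$ sites. There are at least $q^b$ answer vectors, at mutual distances at most $2b$. If $q\ge4$, this list witnesses $\lfloor b\log_2q\rfloor$. If $q<4$, use $D_t\ge b$.

With $b=1$ and infinitely many sites, $D_t\asymp\log(\mathrm et)$ and $D_\infty=\infty$. Adding the single policy that treats everyone gives $\tau=2$ and makes $D_\infty$ bounded.

**Example 2 (A default with exceptions).** Even for classes that contain the constant policies, $\kappa(\Pi)$ can be too small. Let $d\ge17$. Take $bd$ sites, each with a preferred action, so that each action is preferred by $b$ sites. A policy chooses a default action, and gives at most $b$ sites their preferred action instead.

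A list of $m$ questions receives at most $d\sum_{j\le b}\binom mj$ answer vectors, so $D_1\le C(b+\log d)$. Now ask at every site whether it receives its preferred action. Each policy answers yes at most $2b$ times, and there are at least $(d-1)^b$ answer vectors. Hence $D_\infty\ge\lfloor b\log_2(d-1)\rfloor$.

For $b=\lceil\log d\rceil$, this gives $D_\infty\ge c\,\kappa(\Pi)^2\log d$. By Theorem 5, this is the largest possible gap for a class that contains the constant policies.

### 6.2. Decision Trees

Let $\Pi_L$ be the class of trees on $[0,1]^p$ with $L-1$ levels of axis-aligned threshold splits and $\ell=2^{L-1}$ leaves, each labeled by one of $d\ge2$ actions.

**Theorem 6.** For $L\ge2$ and all $1\le t\le\infty$, we have $D_t(\Pi_L)\asymp2^L\log(pd)$. Consequently, for $n\ge n_0$,

$$\mathfrak R_n(\Pi_L,V,\eta)\asymp\sqrt{V\,2^L\log(pd)/n}.$$

*Proof.* The class contains the constant policies. So $k=D_\infty$ has a witness with $m\le dk$ questions, by Theorem 5.

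A node that receives $m'$ of the points can split them in at most $p(m'+1)$ ways. By the arithmetic–geometric mean inequality, a level with $2^j$ nodes can route the points in at most $(p(1+m/2^j))^{2^j}$ ways, given the earlier levels. There are $d^\ell$ labelings of the leaves. Also,

$$1+m/2^j\le d\,(\ell/2^j)(1+k/\ell),\qquad\sum_{j=0}^{L-2}2^j\log(\ell/2^j)\le\ell\log4.$$

Counting answer vectors therefore gives

$$k\log2\le\ell\log(4pd^2)+\ell\log(1+k/\ell).$$

This implies $k\le C\ell\log(pd)$.

For the lower bound, a tree can assign arbitrary actions to $\ell$ points with distinct first coordinates. Asking for the binary digits of these actions gives $D_1\ge\ell\lfloor\log_2d\rfloor$.

If $p\ge3$, take $\ell/2$ groups of $b=\lfloor\log_2(p-1)\rfloor$ points. Let the first coordinate identify the group, and let $2^b$ further coordinates realize all binary patterns within each group. The first $L-2$ levels separate the groups. The last level then assigns any pattern of two actions to each group, so $D_1\ge\ell b/2$. Together, these bounds give $D_1\ge c\ell\log(pd)$. ∎

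This proves the rate stated in Theorem 4 of ZAW, removes its term $L^{1/4}2^{L/2}$, and shows that what remains is optimal.

## 7. Conclusion and Future Work

The diameter dimension determines, class by class and up to universal constants, the regret that a bound on the variance of policy comparisons can guarantee. Two questions remain open. Theorem 4 is a large-sample result, and we have not determined the minimax regret for $n<tD_t/\eta$. We also do not know whether the squared logarithm in Theorem 1(b) can be replaced by a single logarithm, as in Haussler's bound for $t=1$.
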